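\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Ein}{Ein}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Which Priors Yield Harmonic Weights on a Whole Open List? Finite Dirichlet Lists, Noisy Sorting, and the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Harmonic weights give the $k$-th of $n$ candidates on an electoral list a weight proportional to $1/k$. Stolicki and Boratyn justified them by showing that expected symmetric Dirichlet vote shares decay as $1/k$ when the total concentration $\theta$ is log-uniform. Their theorem is an iterated limit at a fixed position of a perfectly sorted list. For the same prior and perfect sorting, we replace it by an explicit inequality valid at every position of every finite list. We then allow arbitrary priors, which may depend on $n$. We prove that the expected shares of a perfectly sorted list approach the harmonic weights in total variation if and only if $\log\theta$, smoothed over any fixed window, approaches the uniform distribution on $[0,\log n]$ in total variation. This condition remains sufficient when the list is sorted with independent multiplicative noise $\xi$ of any fixed distribution with $\E\log(1+\xi)<\infty$. Under perfect sorting, a log-uniform prior on $[\theta_0,An]$, with $\theta_0$ and $A$ fixed, gives a distance asymptotic to an explicit constant times $1/\log n$. No prior improves on this order, and on sufficiently long lists no prior gives exactly harmonic weights.
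\end{abstract}

\section{\label{secIntro}Introduction}

\subsection{\label{secMotivation}Motivation}

Under open-list proportional representation, a few candidates usually collect most of the votes of a list. An index that aggregates over candidates must therefore weight them, preferably by a rule that can be applied before the election. One such rule gives the $k$-th of $n$ candidates the \emph{harmonic weight} $(kH_n)^{-1}$, where $H_n$ is the $n$-th harmonic number.

\citet{SB26} proposed a probabilistic foundation for this rule. In their model the vote shares are symmetric Dirichlet, the list is sorted by those shares, and the total concentration $\theta$ is log-uniform on $[\theta_0,\Theta]$. Their main theorem fixes a position $k$, lets $n\to\infty$, and then lets $\Theta\to\infty$. The resulting relative weights decay as $1/k$.

The harmonic rule, however, is applied to all positions of a finite list, and each position has vanishing harmonic weight as $n\to\infty$. A limit at fixed positions thus does not tell us whether the two weight vectors are close. Nor does it tell us whether another prior would do better, or whether the conclusion survives errors in the ordering of candidates. This paper answers these three questions.

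\subsection{\label{secContribution}Contribution}

\textbf{First.} For the log-uniform prior and perfect sorting, we bound the difference between the finite-list weights and their limits, for all $n$, $k$, $\theta_0$, and $\Theta$ (Theorem~\ref{thm:finite}). The theorem of Stolicki and Boratyn follows by passing to the limit. The two limits can also be taken jointly, with the same result, exactly when $\log\Theta=o(n)$.

\textbf{Second.} We characterize the sequences of priors under which the expected shares of a whole, perfectly sorted list approach the harmonic weights in total variation (Theorem~\ref{thm:char}). They are those that are asymptotically log-uniform on $[1,n]$ in the sense of Definition~\ref{def:alu}. A corresponding equivalence holds for infinite lists (Proposition~\ref{prop:sparse}).

\textbf{Third.} For those priors the convergence persists when candidates are ordered by their shares multiplied by independent noise, of any fixed distribution with $\E\log(1+\xi)<\infty$ (Theorem~\ref{thm:char}). Under perfect sorting it also persists when the gamma variables behind the Dirichlet distribution are replaced by the increments of any nonzero driftless subordinator with finite mean (Proposition~\ref{prop:sub}).

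\textbf{Fourth.} Under perfect sorting we determine the order of the best attainable accuracy. For the log-uniform prior on $[\theta_0,An]$, with $\theta_0$ and $A$ fixed, the distance is asymptotic to an explicit constant times $1/\log n$ (Theorem~\ref{thm:rate}). No prior achieves a smaller order, because no prior can make a certain fixed number of leading weights exactly, or arbitrarily nearly, proportional to $1/k$ (Theorem~\ref{thm:lower}).

Section~\ref{secEarlier} describes earlier work, and Section~\ref{secModel} sets up the model. Section~\ref{secFixed} contains estimates for a fixed concentration. Sections~\ref{secFinite}, \ref{secChar}, and~\ref{secRate} treat the log-uniform prior, arbitrary priors, and the rate of convergence. Section~\ref{secDiscussion} discusses the scope of the results.

\subsection{\label{secNotation}Notation}

We write $[n]:=\{1,\dots,n\}$, $H_n:=\sum_{j\le n}1/j$, and $\log^+x:=\max\{0,\log x\}$. The $k$-th largest coordinate of a vector $\mathbf x$ is $x_{(k)}$. The norm of $L^1(\R)$ is $\|\cdot\|$, convolution is denoted by $*$, and $\gamma$ is Euler's constant. The variable $T_k$ is a sum of $k$ independent unit exponential variables, and $Q_\alpha$ is the quantile function of the gamma distribution with shape $\alpha$ and unit scale.

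Let $E_1(x):=\int_x^\infty t^{-1}e^{-t}\,dt$, and let $q$ be its inverse, a decreasing bijection of $(0,\infty)$. We use the following standard facts \citep[ch.~6]{Olver10}: $E_1(x)=-\gamma-\log x+\Ein(x)$, where $\Ein$ is entire and $\Ein(0)=0$; $E_1(x)\le e^{-x}\log(1+1/x)$; and $E_1(x)\sim e^{-x}/x$ as $x\to\infty$. In particular $E_1(x)\le e^{-x}/x\le(e^x-1)^{-1}$. It follows that
\begin{equation}\label{eq:q}
q(y)\le\log(1+1/y),\qquad\text{and, as }y\to0,\qquad q(y)\sim\log\frac1y,\qquad \log\frac1y-q(y)\to\infty .
\end{equation}

\section{\label{secEarlier}Existing Results on Harmonic Weights and Ranked Shares}

The relevant literature falls into three groups.

\emph{Weights for list positions.} The closest work is \citet{SB26}, whose Section~2 surveys the weighting schemes used in political science. In the notation of Section~\ref{secModel}, their Theorem~1 states that under the log-uniform prior
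\begin{equation}\label{eq:SB}
\lim_{\Theta\to\infty}\lim_{n\to\infty}\frac{p^{(n)}_k}{p^{(n)}_1}=\frac{g_k(\theta_0)}{g_1(\theta_0)},\qquad
g_k(\theta_0)=\frac1{k-1}\sum_{j<k}\ell_j(\theta_0)\quad(k\ge2),
\end{equation}
and gives an integral formula for $g_1(\theta_0)$. They also show that a prior $\theta^{-s}\,d\theta$ with $0<s<1$ yields decay as $k^{-s}$. Their total variation comparisons are numerical.

\emph{Poisson--Dirichlet shares.} With $\theta$ fixed, ranked symmetric Dirichlet shares converge to the Poisson--Dirichlet distribution \citep{Kingman75}. Formulas for its expected coordinates go back to \citet{SL66} for $\theta=1$; for general $\theta$ see \citet{Griffiths88} and, for the largest coordinate, \citet{MN26}. Their expression through the inverse function $q$ rests on the representation of \citet{FK72}. Power series for that inverse and for gamma quantiles are known \citep{Pecina86,Temme92}, and we claim no novelty for the expansion in Lemma~\ref{lem:series}. \citet{GR21} bound errors of Poisson--Dirichlet approximation by Stein's method.

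\emph{Power laws from mixtures.} That a mixture of geometric sequences can decay polynomially is a familiar principle \citep{HW75,Newman05}. \citet{PDV25} represent Zipf distributions with exponent greater than one as exact geometric mixtures. The classical tool for recovering a mixing measure from such asymptotics is Wiener's Tauberian theorem \citep{Wiener32}; see \citet[ch.~4]{BGT87}. We use it in the following form: if the Fourier transform of $f\in L^1(\R)$ has no real zero, then the translates of $f$ span a dense subspace of $L^1(\R)$.

\begin{remark}
We know of no earlier proof of convergence to harmonic weights over a whole Dirichlet list, no characterization of the priors that produce it, and no lower bound over all priors. Exact representability by geometric sequences does not settle the last question, since Dirichlet models supply only special combinations of such sequences.
\end{remark}

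\section{\label{secModel}Model}

Consider a list of $n\ge2$ candidates with vote shares $\mathbf V=(V_1,\dots,V_n)$. Following \citet{SB26}, we use the assumptions below.
\begin{enumerate}[leftmargin=*,label=(\textbf{A\arabic*})]
\item (perfect sorting) Candidates are listed in decreasing order of $V_i$.
\item (Dirichlet shares) Given $\theta>0$, the vector $\mathbf V$ is symmetric Dirichlet with parameter $\alpha:=\theta/n$. The \emph{prior}, i.e., the law of $\theta$, is a probability measure $\mu_n$ on $(0,\infty)$.
\item (log-uniform prior) The prior has density proportional to $1/\theta$ on $[\theta_0,\Theta]$, where $0<\theta_0<\Theta<\infty$.
\end{enumerate}
We also consider a weakening of \textbf{A1}, which reduces to \textbf{A1} when $\xi\equiv1$.
\begin{enumerate}[leftmargin=*]
\item[(\textbf{A1}$'$)] (noisy sorting) Candidates are listed in decreasing order of $\xi_iV_i$. The $\xi_i$ are independent copies of a positive variable $\xi$ and are independent of $(\theta,\mathbf V)$. The law of $\xi$ does not depend on $n$, and $\E\log(1+\xi)<\infty$.
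\end{enumerate}

\begin{definition}[Profiles]
Let $\pi^{(n)}_k(\theta)$ be the expected share of the candidate in position $k$, given $\theta$. The \emph{expected-share profile} $\mathbf p^{(n)}$ and the \emph{harmonic profile} $\mathbf w^{(n)}$ are given by
\[
p^{(n)}_k:=\int\pi^{(n)}_k(\theta)\,\mu_n(d\theta),\qquad w^{(n)}_k:=\frac1{kH_n}\qquad(k\in[n]).
\]
All three sequences are extended by zero for $k>n$. The total variation distance between the two profiles is $d_n:=\frac12\sum_k|p^{(n)}_k-w^{(n)}_k|$.
\end{definition}

For fixed $\theta$ we may write $V_i=G_i/S$, where $G_1,\dots,G_n$ are independent gamma variables with shape $\alpha$ and unit scale. Their sum $S$ has mean $\theta$ and is independent of $\mathbf V$. Hence, under \textbf{A1},
\begin{equation}\label{eq:gamma}
\pi^{(n)}_k(\theta)=\E G_{(k)}/\theta .
\end{equation}

\begin{definition}[Sparse profile and mixture weights]
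For $k\ge1$, put
\[
m_k(\theta):=\E\,q(T_k/\theta),\qquad \ell_k(\theta):=\frac{m_k(\theta)}{\theta},\qquad g_k(t):=\int_t^\infty\ell_k(\theta)\frac{d\theta}{\theta}.
\]
Under \textbf{A1}, the \emph{finite-list mixture weight} of position $k\in[n]$ is
\[
g^{(n)}_k(\theta_0,\Theta):=\int_{\theta_0}^\Theta\pi^{(n)}_k(\theta)\frac{d\theta}\theta .
\]
\end{definition}

The sequence $(\ell_k(\theta))$ is the expected Poisson--Dirichlet profile, and $\ell_k$ and $g_k$ are the quantities so denoted by \citet{SB26}. Under \textbf{A1}--\textbf{A3} we have $p^{(n)}_k=g^{(n)}_k(\theta_0,\Theta)/\log(\Theta/\theta_0)$.

\section{\label{secFixed}Fixed Concentration}

We first write the sparse profile as a mixture of geometric sequences. One term of the mixture carries more than half of the mass, and this will allow us to apply Wiener's theorem.

\begin{lemma}[Geometric decomposition]\label{lem:series}
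There are positive numbers $a_j$, with $a_1=e^{-\gamma}$ and $\sum_{j\ge1}a_j/j=1$, such that for all $y,\theta>0$ and $k\ge1$,
\begin{equation}\label{eq:series}
q(y)=\sum_{j\ge1}a_je^{-jy},\qquad m_k(\theta)=\sum_{j\ge1}a_j(1+j/\theta)^{-k}.
\end{equation}
Moreover, $\int_0^\infty y^{is}q(y)\,dy\ne0$ for every real $s$.
\end{lemma}

\begin{proof}
The function $z(x):=e^{-E_1(x)}=e^\gamma xe^{-\Ein(x)}$ extends to an entire function. It maps $[0,\infty)$ onto $[0,1)$ with positive derivative. Its inverse $x(z)$ is therefore analytic at every point of $[0,1)$ and satisfies $zx'=xe^x$. Write $x(z)=\sum_{j\ge1}a_jz^j$ near zero. Then $a_1=e^{-\gamma}$. For $j\ge2$, the number $(j-1)a_j$ is the coefficient of $z^j$ in $x(e^x-1)$, which is a nonzero polynomial in $a_1,\dots,a_{j-1}$ with nonnegative coefficients. By induction, all $a_j$ are positive.

By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence $R$ is singular at $R$. Hence $R\ge1$, and the series represents $x(z)$ on $[0,1)$. This proves the first formula in \eqref{eq:series}. The second follows on taking expectations. Also, $\sum_ja_j/j=\int_0^\infty q=\int_0^\infty E_1=1$. Finally,
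\[
\int_0^\infty y^{is}q(y)\,dy=\Gamma(1+is)\sum_{j\ge1}\frac{a_j}{j}\,j^{-is}.
\]
The gamma function has no zeros. The modulus of the sum is at least $a_1-(1-a_1)=2e^{-\gamma}-1$, which is positive since $\gamma<\log2$.
\end{proof}

\begin{lemma}[Sparse profile]\label{lem:sparse}
For all $k\ge1$ and $\theta,c,t>0$:
\begin{enumerate}[label=(\roman*)]
\item $q(k/\theta)\le m_k(\theta)\le m_1(\theta/k)$ and $m_1(\theta)\le\min\{\theta,\gamma+\log(1+\theta)\}$;
\item $m_k(c\theta)/m_k(\theta)$ lies between $1$ and $c^k$, and $m_k(\theta)\le(1+1/\theta)^{1-k}m_1(\theta)$;
\item $g_k(t)$ is finite, strictly decreasing in $k$, and at most $g_1(t/k)/k$; for $k\ge2$,
\[
0\le1-(k-1)g_k(t)\le(1+1/t)^{1-k},\qquad\text{so that}\qquad\int_0^\infty\frac{m_k(\theta)}{\theta^2}\,d\theta=\frac1{k-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:series}, $q$ is convex, so Jensen's inequality gives the first bound in (i). The second follows from $(1+j/\theta)^k\ge1+jk/\theta$. Further, $m_1(\theta)\le\theta\sum_ja_j/j=\theta$, and by \eqref{eq:q},
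\[
m_1(\theta)\le\E\log(T_1+\theta)-\E\log T_1\le\log(1+\theta)+\gamma .
\]
Part (ii) holds term by term in \eqref{eq:series}. For (iii), finiteness and the bound by $g_1(t/k)/k$ follow from (i). The remaining claims follow from
\[
g_k(t)=\sum_{j\ge1}\frac{a_j}j\int_0^{j/t}(1+s)^{-k}\,ds,
\]
which is obtained by substituting $s=j/\theta$ in each term.
\end{proof}

The next lemma places a finite list between two sparse profiles. Parts (iii) and (iv) cover large $\alpha$ by standard moment arguments \citep[cf.][\S2.5]{BLM13}.

\begin{lemma}[Finite lists]\label{lem:sandwich}
Let $k\in[n]$, $\alpha>0$, $\theta=n\alpha$, and $\lambda:=\log(n/k)$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\E G_{(k)}\ge m_k((n-k+1)\alpha)$;
\item $\E G_{(k)}\le m_k((n+1)\alpha)/(1-\alpha)$ if $\alpha<1$;
\item $\E G_{(k)}\le\alpha+\sqrt{2\alpha\lambda}+\lambda$, and $\E G_{(k)}\ge\alpha-\sqrt{2\alpha}$ if $n\ge2k$;
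\item $\E G_{(1)}\le2\log(1+\theta)+2\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Realize each $G_i$ as the sum of the points of a Poisson process with intensity $\alpha x^{-1}e^{-x}\,dx$, independently over $i$. The largest point of the $i$-th process is $q(X_i/\alpha)$, where $X_i$ is unit exponential. Thus $G_i\ge q(X_i/\alpha)$. By R\'enyi's representation \citep[ch.~2]{DN03}, the $k$-th smallest of the $X_i$ has the law of $\sum_{i\le k}X_i/(n-i+1)$. It is therefore stochastically at most $T_k/(n-k+1)$. Since $q$ is decreasing, (i) follows.

(ii) We have $t^\alpha\le e^{\alpha(t-1)}$ and, by log-convexity, $\Gamma(1+\alpha)\ge e^{-\gamma\alpha}\ge e^{-\alpha}$. Hence
\[
\Pr(G_1>x)=\frac{\alpha}{\Gamma(1+\alpha)}\int_x^\infty t^\alpha e^{-t}\frac{dt}t\le\alpha E_1((1-\alpha)x).
\]
Evaluating the left-hand side at $x=G_{(k)}$ gives a variable $B$ that has the beta distribution with parameters $k$ and $n-k+1$, and $(1-\alpha)G_{(k)}\le q(B/\alpha)$. Now $T_k$ has the law of $BT_{n+1}$ with independent factors. Jensen's inequality, conditionally on $B$, gives $m_k((n+1)\alpha)\ge\E\,q(B/\alpha)$.

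(iii) For $0<t<1$, the inequality $ke^{tG_{(k)}}\le\sum_ie^{tG_i}$ and Jensen's inequality give
\[
\E G_{(k)}\le\frac{\lambda-\alpha\log(1-t)}t\le\alpha+\frac\lambda t+\frac{\alpha t}{2(1-t)} .
\]
The infimum over $t$ is the stated upper bound. For the lower bound, take expectations in
\[
(n-k+1)\max\{\alpha-G_{(k)},0\}^2\le\sum_i(G_i-\alpha)^2,
\]
where the right-hand side has mean $n\alpha$, and apply the Cauchy--Schwarz inequality.

(iv) We have $\E e^{G_{(1)}/2}\le1+n(2^\alpha-1)\le1+\theta2^\alpha\le(1+\theta)2^\alpha$. Now apply Jensen's inequality.
\end{proof}

\section{\label{secFinite}The Log-Uniform Prior on a Finite List}

We can now remove both limits from \eqref{eq:SB}.

\begin{theorem}[Finite lists]\label{thm:finite}
Assume \textbf{A1}--\textbf{A3}.
\begin{enumerate}[label=(\roman*)]
\item For all $n\ge2$, $k\in[n]$, and $0<\theta_0<\Theta<\infty$,
\[
-\frac1n\le g^{(n)}_k(\theta_0,\Theta)-\bigl(g_k(\theta_0)-g_k(\Theta)\bigr)\le\frac{g_k(\theta_0)+\bigl(4+\log(n/k)\bigr)^2+\log^+(\Theta/n)}{n}.
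\]
\item Fix $\theta_0$ and $k\ge2$, let $\Theta=\Theta_n\to\infty$, and put $b_n:=n^{-1}\log\Theta_n$. Then
\[
\frac{p^{(n)}_k}{p^{(n)}_1}=\frac{g_k(\theta_0)+b_n}{g_1(\theta_0)+b_n}+o(1).
\]
In particular, this ratio tends to $g_k(\theta_0)/g_1(\theta_0)$ if and only if $\log\Theta_n=o(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:gamma}, the quantity to be bounded is $\int_{\theta_0}^\Theta(\E G_{(k)}-m_k(\theta))\theta^{-2}\,d\theta$.

For the lower bound, put $c:=1-(k-1)/n$. Lemma~\ref{lem:sandwich}(i) gives $\E G_{(k)}\ge m_k(c\theta)$, which settles the case $k=1$. For $k\ge2$ the difference $m_k(\theta)-m_k(c\theta)$ is nonnegative, and by Lemma~\ref{lem:sparse}(iii),
\[
\int_0^\infty\bigl(m_k(\theta)-m_k(c\theta)\bigr)\frac{d\theta}{\theta^2}=\frac{1-c}{k-1}=\frac1n .
\]

For the upper bound, put $c:=1+1/n$ and $\lambda:=\log(n/k)$. Since $(1-\alpha)^{-1}\le1+2\alpha$ for $\alpha\le1/2$, Lemma~\ref{lem:sandwich}(ii)--(iii) gives
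\[
\E G_{(k)}-m_k(\theta)\le\bigl(m_k(c\theta)-m_k(\theta)\bigr)+2\alpha\,m_k(c\theta)\mathbf 1_{\{\alpha\le1/2\}}+\bigl(\alpha+\sqrt{2\alpha\lambda}+\lambda\bigr)\mathbf 1_{\{\alpha>1/2\}} .
\]
All three terms are nonnegative, and we integrate them separately. The first contributes at most $c\,g_k(c\theta_0)-g_k(\theta_0)\le g_k(\theta_0)/n$. By Lemma~\ref{lem:sparse}(i) and $\gamma+\log2<3/2$, the second contributes at most
\[
\frac2n\int_0^{n/k}m_1(t)\frac{dt}t\le\frac{2+3\lambda+\lambda^2}n .
\]
The third contributes at most
\[
\frac{\log^+(2\Theta/n)+4\sqrt\lambda+2\lambda}n\le\frac{\log^+(\Theta/n)+3+4\lambda}n .
\]
It remains to note that $5+7\lambda+\lambda^2\le(4+\lambda)^2$.

(ii) We claim that $g^{(n)}_j(\theta_0,\Theta_n)=g_j(\theta_0)+b_n+o(1)$ for each fixed $j\ge1$. Since $b_n-n^{-1}\log^+(\Theta_n/n)\to0$, part (i) gives the upper estimate, and also the lower estimate along those $n$ for which $\Theta_n\le n$. If $\Theta_n>n$, apply (i) on $[\theta_0,n]$. By Lemma~\ref{lem:sandwich}(iii), the interval $[n,\Theta_n]$ adds at least $n^{-1}(\log(\Theta_n/n)-2\sqrt2)$ once $n\ge2j$. This proves the claim, and hence the formula. The last assertion follows because $g_k(\theta_0)<g_1(\theta_0)$.
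\end{proof}

\begin{remark}
Letting $n\to\infty$ and then $\Theta\to\infty$ in (i) recovers the limit in \eqref{eq:SB}. The position may now also grow with the list. By (i) and Lemma~\ref{lem:sparse}(iii), for fixed $\theta_0$ we have $k\,g^{(n)}_k(\theta_0,\Theta)\to1$ whenever $k\to\infty$, $k=o(\Theta)$, and $k(1+\log^+(\Theta/n))=o(n)$. For $\Theta$ proportional to $n$, this covers all $k\to\infty$ with $k=o(n)$.
\end{remark}

\section{\label{secChar}Arbitrary Priors and Noisy Sorting}

We now drop \textbf{A3} and compare the profiles over the whole list.

\begin{definition}[Asymptotically log-uniform priors]\label{def:alu}
Let $W$ be uniform on $[0,1]$ and independent of $\theta$. A sequence of priors $(\mu_n)$ is \emph{asymptotically log-uniform} if, for every fixed $h>0$, the total variation distance between the law of $\log\theta+hW$ and the uniform law on $[0,\log n]$ tends to zero.
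\end{definition}

The smoothing by $hW$ allows discrete priors, provided that their atoms become finely spaced. The key to noisy sorting is that, for $1\ll\theta\ll n$, the profile has a fixed shape on the scale $k/\theta$. The noise changes this shape but not the scale.

\begin{lemma}[Scaling of the profile]\label{lem:local}
Assume \textbf{A1}$'$ and \textbf{A2}. There is a probability density $q_\xi$ on $(0,\infty)$, equal to $q$ if $\xi\equiv1$, such that
\[
\lim_{M\to\infty}\ \sup_{n,\theta:\ M\le\theta\le n/M}\ \int_0^\infty\bigl|\theta\,\pi^{(n)}_{\lceil\theta y\rceil}(\theta)-q_\xi(y)\bigr|\,dy=0 .
\]
\end{lemma}

\begin{proof}
The list is ordered by $Z_i:=\xi_iG_i$, and ties have probability zero. For $\alpha\ge0$ and $z>0$, put
\[
\phi_\alpha(z):=\frac{\E[(z/\xi)^{\alpha+1}e^{-z/\xi}]}{\E[(z/\xi)^{\alpha}e^{-z/\xi}]},\qquad\Lambda(z):=\E\,E_1(z/\xi).
\]
By bounded convergence, $\phi_\alpha(z)$ is jointly continuous on $[0,1]\times(0,\infty)$. For $\alpha>0$, Bayes' formula gives $\E(G_i\mid Z_i)=\phi_\alpha(Z_i)$. Since $S$ is independent of $(\mathbf V,\xi_1,\dots,\xi_n)$, it follows that
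\[
\theta\,\pi^{(n)}_k(\theta)=\E\,\phi_\alpha(Z_{(k)}).
\]
The function $\Lambda$ is finite because $\E\log(1+\xi)<\infty$. It is a decreasing bijection of $(0,\infty)$, with $\Lambda'(z)=-z^{-1}\E e^{-z/\xi}$. Define $q_\xi:=\phi_0\circ\Lambda^{-1}$. This equals $q$ if $\xi\equiv1$, and
\[
\int_0^\infty q_\xi(y)\,dy=\int_0^\infty\E\bigl[\xi^{-1}e^{-z/\xi}\bigr]\,dz=1 .
\]

It suffices to prove convergence along any sequence of pairs $(n,\theta)$ with $\theta\to\infty$ and $\alpha\to0$. Since $t^\alpha\le1+t$ for $\alpha\le1$, dominated convergence gives
\[
\frac{\Pr(Z_1>z)}\alpha=\frac1{\Gamma(1+\alpha)}\,\E\int_{z/\xi}^\infty t^{\alpha-1}e^{-t}\,dt\longrightarrow\Lambda(z).
\]
Thus the binomial count $\#\{i:Z_i>z\}$, divided by $\theta$, tends to $\Lambda(z)$ in probability. Consequently $Z_{(\lceil\theta y\rceil)}\to\Lambda^{-1}(y)$ in probability for every $y>0$. By Fatou's lemma,
\begin{equation}\label{eq:liminf}
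\liminf\ \theta\,\pi^{(n)}_{\lceil\theta y\rceil}(\theta)\ge q_\xi(y).
\end{equation}
The function $f(y):=\theta\,\pi^{(n)}_{\lceil\theta y\rceil}(\theta)$ is a probability density. Hence $\int|f-q_\xi|=2\int\max\{q_\xi-f,0\}$, which tends to zero by \eqref{eq:liminf} and dominated convergence.
\end{proof}

\begin{theorem}[Characterization]\label{thm:char}
Assume \textbf{A2}, with any sequence of priors $(\mu_n)$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $d_n\to0$ under perfect sorting \textbf{A1};
\item $d_n\to0$ under \textbf{A1}$'$, for every noise distribution allowed there;
\item $(\mu_n)$ is asymptotically log-uniform.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu_n$ be the law of $\log\theta$, and let $\omega_n$ be the uniform density on $[0,\log n]$. The set
\[
\mathcal I:=\{f\in L^1(\R):\|f*\nu_n-f*\omega_n\|\to0\}
\]
is a translation-invariant subspace. It is closed because $\|f*\nu_n-f*\omega_n\|\le2\|f\|$. For a probability density $f$ we have
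\[
\|f*\omega_n-\omega_n\|\le2\int f(s)\min\{1,|s|/\log n\}\,ds\to0,
\]
so $f\in\mathcal I$ if and only if $\|f*\nu_n-\omega_n\|\to0$. Thus (iii) says that $\mathcal I$ contains the indicator of every interval $[0,h]$. As step functions are dense, (iii) is equivalent to $\mathcal I=L^1(\R)$.

Next, associate with a probability vector $\mathbf v$ the density $\hat v(t):=e^tv_{\lceil e^t\rceil}$ on $\R$. Then $2d_n=\|\hat p^{(n)}-\hat w^{(n)}\|$. On $[0,\log n]$ we have $\hat w^{(n)}\le1/H_n\le\omega_n$, and the remaining mass of $\hat w^{(n)}$ is $1/H_n$. Hence $\|\hat w^{(n)}-\omega_n\|=2/H_n$. Put $\kappa_\xi(t):=e^tq_\xi(e^t)$. The integral in Lemma~\ref{lem:local} equals $\|\hat\pi^{(n)}(\theta)-\kappa_\xi(\cdot-\log\theta)\|$, and it never exceeds $2$. Suppose that
\begin{equation}\label{eq:middle}
\mu_n([M,n/M])\to1\qquad\text{for every fixed }M\ge1 .
\end{equation}
Averaging over $\theta$, and letting first $n$ and then $M$ tend to infinity, we obtain
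\begin{equation}\label{eq:reduction}
2d_n=\|\kappa_\xi*\nu_n-\omega_n\|+o(1).
\end{equation}

Condition (iii) with $h=1$ implies \eqref{eq:middle}. It also gives $\kappa_\xi\in\mathcal I$, so (ii) follows from \eqref{eq:reduction}. Clearly (ii) implies (i).

Assume (i). We first verify \eqref{eq:middle}. Given $\theta$, we have $\E\sum_iV_i^2=(1+\alpha)/(1+\theta)$. Since $V_{(1)}\ge\sum_iV_i^2$,
\[
\mu_n((0,M))\le(1+M)p^{(n)}_1\le(1+M)(d_n+1/H_n)\to0 .
\]
If $\theta>n/M$, then $\E\sum_iV_i^2\le(1+M)/n$. With $r:=\lfloor n/(4+4M)\rfloor$, the Cauchy--Schwarz inequality gives $\sum_{k\le r}\pi^{(n)}_k(\theta)\le1/2$ for such $\theta$. Therefore
\[
\mu_n((n/M,\infty))\le2\sum_{k>r}p^{(n)}_k\le2d_n+2\,\frac{H_n-H_r}{H_n}\to0 .
\]
Thus \eqref{eq:reduction} holds with $\xi\equiv1$, and the density $\kappa(t):=e^tq(e^t)$ belongs to $\mathcal I$. Its Fourier transform is $\int_0^\infty y^{is}q(y)\,dy$, which has no real zero by Lemma~\ref{lem:series}. Wiener's theorem gives $\mathcal I=L^1(\R)$, which is (iii).
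\end{proof}

\begin{remark}
Under \textbf{A3} with $\theta_0$ fixed, condition (iii) holds exactly when $\log\Theta_n\sim\log n$. So $\Theta_n=An$ works for every $A>0$, and so does $\Theta_n=n/\log n$. No prior that is independent of $n$ works. Nor does it suffice that $\log\theta/\log n$ be asymptotically uniform on $[0,1]$: the uniform prior on the powers of two in $[1,n]$ has this property, but violates Definition~\ref{def:alu} for $h<\log2$.
\end{remark}

Sufficiency does not depend on the Dirichlet family. In the next statement the mean is set to one without loss of generality, since shares are unaffected by rescaling.

\begin{proposition}[Other families]\label{prop:sub}
Let $(X_t)$ be a subordinator without drift and with $\E X_1=1$. Given $\theta$, let $G_1,\dots,G_n$ be independent copies of $X_{\theta/n}$ with sum $S$, and let $V_i:=G_i/S$, or $V_i:=1/n$ if $S=0$. If \textbf{A1} holds and $(\mu_n)$ is asymptotically log-uniform, then $d_n\to0$.
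\end{proposition}

\begin{proof}
Let $\Pi$ be the L\'evy measure, and put $q_\Pi(y):=\inf\{x>0:\Pi((x,\infty))\le y\}$. Then $\int_0^\infty q_\Pi=\int x\,\Pi(dx)=1$. Let $\theta\to\infty$ and $\alpha=\theta/n\to0$. If $x>0$ is not an atom of $\Pi$, then $\Pr(G_1>x)/\alpha\to\Pi((x,\infty))$ \citep[Corollary~8.9]{Sato99}. If also $x<q_\Pi(y)$, this limit exceeds $y$, so $\Pr(G_{(\lceil\theta y\rceil)}>x)\to1$. Moreover, $S/\theta\to1$ in probability by the law of large numbers. Hence \eqref{eq:liminf}, and with it the conclusion of Lemma~\ref{lem:local}, holds with $q_\Pi$ in place of $q_\xi$. The proof that (iii) implies (ii) in Theorem~\ref{thm:char} uses nothing else about the model.
\end{proof}

There is also a characterization in the original setting of \eqref{eq:SB}, where the list is infinite and the prior may be improper.

\begin{proposition}[Infinite lists]\label{prop:sparse}
Let $\mu$ be a Borel measure on $(0,\infty)$ with $\int\ell_1\,d\mu<\infty$. Then $k\int\ell_k\,d\mu\to1$ as $k\to\infty$ if and only if $\mu([t,ct])\to\log c$ as $t\to\infty$, for every $c>1$.
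\end{proposition}

\begin{proof}
By Lemma~\ref{lem:sparse}(ii), the interval $(0,1]$ contributes $O(2^{-k})$ to $\int\ell_k\,d\mu$, so we may discard it. Let $\nu$ be the image of the remaining, locally finite measure under the logarithm. By \eqref{eq:series},
\[
k\int\ell_k\,d\mu=(\kappa_k*\nu)(\log k),\qquad\kappa_k(t):=e^t\sum_ja_j(1+je^t/k)^{-k}.
\]
The continuous functions $\kappa_k$ decrease to the positive continuous function $\kappa(t)=e^tq(e^t)$, and hence converge locally uniformly. Also $\kappa_2(t)=e^tm_2(2e^{-t})=O(e^{-|t|/2})$, by \eqref{eq:series} for $t\ge0$ and by Lemma~\ref{lem:sparse}(i) for $t<0$.

Either condition of the proposition implies $\sup_t\nu([t,t+1])<\infty$; for the first condition, use $\kappa_k\ge\kappa>0$. The translates $\nu(t+\cdot)$ are thus vaguely precompact. The second condition says that Lebesgue measure is their only limit point as $t\to\infty$.

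Suppose that $t_i\to\infty$, $\nu(t_i+\cdot)\to\nu^*$ vaguely, and $\log k_i-t_i\to s$ for some integers $k_i$. Locally uniform convergence and the exponential bound give $k_i\int\ell_{k_i}\,d\mu\to(\kappa*\nu^*)(s)$. Taking $t_i=\log k_i$ shows that the second condition implies the first. Conversely, under the first condition, taking $k_i=\lceil e^{t_i+s}\rceil$ shows that $\kappa*\nu^*\equiv1$ for every limit point $\nu^*$. For each continuous $f$ with compact support, the bounded continuous function $f*\nu^*-\int f$ is then annihilated by convolution with $\kappa$. By Lemma~\ref{lem:series} and Wiener's theorem, it vanishes. So $\nu^*$ is Lebesgue measure.
\end{proof}

\section{\label{secRate}The Best Attainable Accuracy}

We return to Dirichlet shares and perfect sorting. When $\alpha$ is log-uniform on $[\theta_0/n,A]$, the distance has three sources: the top of the list, the positions of order $n$, and the normalization.

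\begin{theorem}[Exact rate]\label{thm:rate}
Assume \textbf{A1}--\textbf{A3} with $\Theta=An$, where $\theta_0,A>0$ are fixed. For $0<u<1$, put $\psi_A(u):=\int_0^AQ_\alpha(1-u)\,\alpha^{-2}\,d\alpha$. Then
\[
\lim_{n\to\infty}2d_n\log n=\sum_{k\ge1}\Bigl|g_k(\theta_0)-\frac1k\Bigr|+\int_0^1\Bigl|\psi_A(u)-\frac1u\Bigr|\,du+\Bigl|\log\frac A{\theta_0}-\gamma\Bigr| ,
\]
and this limit is finite and positive.
\end{theorem}

\begin{proof}
Put $L:=\log(An/\theta_0)\sim\log n$. Then $2Ld_n=\sum_{k\le n}|x_k+y_k+z_k|$, where
\[
x_k:=g_k(\theta_0)-\frac1k,\qquad y_k:=g^{(n)}_k(\theta_0,An)-g_k(\theta_0),\qquad z_k:=\frac{H_n-L}{kH_n}.
\]
By Lemma~\ref{lem:sparse}(iii), $x_k\sim k^{-2}$, so $\sum_k|x_k|$ is finite and positive. Also, $\sum_{k\le n}|z_k|=|H_n-L|\to|\log(A/\theta_0)-\gamma|$.

By Lemma~\ref{lem:sparse}(i) and (iii), $g_k(An)\le g_1(An/k)/k=O((1+\log(n/k))/n)$, uniformly in $k\in[n]$. Theorem~\ref{thm:finite}(i) therefore gives a constant $C=C(\theta_0,A)$ such that
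\begin{equation}\label{eq:dom}
n|y_{\lceil un\rceil}|\le C\bigl(1+\log(1/u)\bigr)^2\qquad(0<u<1).
\end{equation}
Fix $u\in(0,1)$ and let $k=\lceil un\rceil$. Then $ng_k(\theta_0)\to1/u$, and
\[
n\,g^{(n)}_k(\theta_0,An)=\int_{\theta_0/n}^A\E G_{(k)}\,\alpha^{-2}\,d\alpha .
\]
For each $\alpha$, the sample quantile $G_{(k)}$ tends to $Q_\alpha(1-u)$ in probability, and $\E G_{(k)}^2\le\alpha(\alpha+1)/u$. Hence $\E G_{(k)}\to Q_\alpha(1-u)$.

For $k\ge2$, the inequality $(1+s)^k\ge k^2s^2/4$ and \eqref{eq:series} give $m_k(\theta)\le4\theta^2/k^2$. By Lemma~\ref{lem:sandwich}(ii), the integrand above is then at most $32/u^2$ for $\alpha\le1/2$. For $\alpha>1/2$ it is at most $2/u$, since $\E G_{(k)}\le n\alpha/k$. Bounded convergence yields $ny_{\lceil un\rceil}\to\psi_A(u)-1/u$. By \eqref{eq:dom} and dominated convergence,
\[
\sum_{k\le n}|y_k|=\int_0^1n|y_{\lceil un\rceil}|\,du\longrightarrow\int_0^1|\psi_A(u)-1/u|\,du<\infty .
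\]

Finally, divide $[n]$ into the blocks $k\le\log n$, $\log n<k\le n/\log n$, and $k>n/\log n$. The sum of $|x_k|$ outside the first block tends to zero. The sum of $|z_k|$ outside the second is $O(\log\log n/\log n)$. By \eqref{eq:dom}, the sum of $|y_k|$ outside the third tends to zero. Hence $\sum|x_k+y_k+z_k|=\sum|x_k|+\sum|y_k|+\sum|z_k|+o(1)$, which completes the proof.
\end{proof}

One might hope that a better prior would remove these errors. The next theorem shows that the error at the top of the list cannot be removed.

\begin{theorem}[Lower bound for all priors]\label{thm:lower}
There are absolute constants $k_0\ge2$ and $\delta\in(0,1]$ with the following property. Under \textbf{A1} and \textbf{A2}, for every $n\ge k_0$ and every prior,
\[
\max_{k\le k_0}\Bigl|\frac{p^{(n)}_k}{p^{(n)}_1}-\frac1k\Bigr|\ge\delta\qquad\text{and}\qquad d_n\ge\frac{\delta}{4H_n}.
\]
Consequently, the infimum of $d_n$ over all priors is of exact order $1/\log n$.
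\end{theorem}

\begin{proof}
Suppose that no $k_0$ and $\delta$ satisfy the first inequality. Then there are priors, along a sequence of lengths $n\to\infty$, for which $p^{(n)}_k/p^{(n)}_1\to1/k$ for every $k$. Put
\[
\eta_n(d\theta):=\frac{\pi^{(n)}_1(\theta)}{p^{(n)}_1}\,\mu_n(d\theta),\qquad R^{(n)}_k(\theta):=\frac{\pi^{(n)}_k(\theta)}{\pi^{(n)}_1(\theta)}\in[0,1].
\]
Each $\eta_n$ is a probability measure, and $\int R^{(n)}_k\,d\eta_n\to1/k$.

\emph{Step 1: tightness.} Fix $k$. By \eqref{eq:q}, there is $M$ such that $q(2k/\theta)\ge\frac12\log(1+\theta)$ for all $\theta\ge M$. The average of the $k$ largest $G_i$ is at least $S/n$ and at least $G_{(k)}$. For $n\ge2k$ and $\theta\ge M$, Lemmas~\ref{lem:sparse}(i) and~\ref{lem:sandwich}(i),(iv) therefore give
\[
\frac1k\sum_{j\le k}\E G_{(j)}\ge\max\Bigl\{\alpha,\frac12\log(1+\theta)\Bigr\}\ge\frac16\,\E G_{(1)} .
\]
Thus $\sum_{j\le k}R^{(n)}_j\ge k/6$ on $[M,\infty)$, and $\limsup\eta_n([M,\infty))\le6H_k/k$. Since $k$ is arbitrary, a subsequence of $(\eta_n)$ converges weakly to a probability measure $\eta$ on $[0,\infty)$.

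\emph{Step 2: an exact representation.} For $\theta<n$, Lemmas~\ref{lem:sparse}(ii) and~\ref{lem:sandwich}(i)--(ii) give
\[
\Bigl(1-\frac{k-1}n\Bigr)^k\le\frac{\E G_{(k)}}{m_k(\theta)}\le\frac{(1+1/n)^k}{1-\theta/n}.
\]
Hence $R^{(n)}_k\to R_k:=m_k/m_1$ uniformly on each interval $(0,M]$. By Lemma~\ref{lem:sparse}(ii), $R_k$ extends continuously to zero, with $R_1(0)=1$ and $R_k(0)=0$ for $k\ge2$. It follows that $\int R_k\,d\eta=1/k$ for every $k\ge1$.

For $\theta>0$, let $P_\theta$ be the probability measure that puts mass $a_jr_j/m_1(\theta)$ at $r_j:=\theta/(\theta+j)$ for each $j\ge1$. Let $P_0$ be the unit mass at zero. By \eqref{eq:series}, $R_k(\theta)$ is the moment of order $k-1$ of $P_\theta$. A measure on $[0,1]$ is determined by its moments, so $\int P_\theta\,\eta(d\theta)$ is Lebesgue measure on $[0,1]$. In particular, $\eta(\{0\})=0$.

Put $\tau(d\theta):=\eta(d\theta)/m_1(\theta)$, a nonzero measure on $(0,\infty)$. Integrating the function $r\mapsto r^{-1}e^{-y(1-r)/r}$ against the mixture and using \eqref{eq:series}, we obtain
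\begin{equation}\label{eq:exact}
\int q(y/\theta)\,\tau(d\theta)=\int_0^\infty\frac{e^{-ys}}{1+s}\,ds=e^yE_1(y)\qquad(y>0).
\end{equation}

\emph{Step 3: contradiction.} As $y\to0$, the right-hand side of \eqref{eq:exact} is $\log(1/y)+O(1)$. Divide by $\log(1/y)$. Fatou's lemma and \eqref{eq:q} show that $\tau$ has total mass at most one. Taking $y=1$ in \eqref{eq:exact}, and using $q(1/\theta)\sim\log\theta$ as $\theta\to\infty$, we then see that $\int\log(1+\theta)\,\tau(d\theta)<\infty$. For $0<y\le1$, put
\[
D_y(\theta):=\log(1/y)+\log(1+\theta)-q(y/\theta).
\]
By \eqref{eq:q}, $D_y\ge0$, and $D_y(\theta)\to\infty$ as $y\to0$ for every $\theta>0$. On the other hand,
\[
\int D_y\,d\tau\le\log(1/y)+\int\log(1+\theta)\,\tau(d\theta)-e^yE_1(y)=O(1).
\]
Since $\tau\ne0$, this contradicts Fatou's lemma. The first inequality is proved.

For the second, put $\varepsilon:=H_nd_n$. Then $|H_np^{(n)}_k-1/k|\le\varepsilon$ for every $k\in[n]$. If $\varepsilon\le1/2$, it follows that $|p^{(n)}_k/p^{(n)}_1-1/k|\le4\varepsilon$, so $\varepsilon\ge\delta/4$. If $\varepsilon>1/2$, the same bound is immediate. The matching upper bound on the infimum is Theorem~\ref{thm:rate}.
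\end{proof}

\begin{remark}
Steps 2 and 3, applied to the normalization of $\ell_1(\theta)\,\mu(d\theta)$, also show that no measure $\mu$ on $(0,\infty)$ satisfies $\int\ell_k\,d\mu=1/k$ for all $k\ge1$. By contrast, the measure $d\theta/\theta$ gives exactly $1/(k-1)$ for all $k\ge2$ \citep[Theorem~1]{SB26}.
\end{remark}

\section{\label{secDiscussion}Discussion}

In the Dirichlet model with perfect sorting, harmonic weights are asymptotically correct for the whole list precisely when the prior spreads the concentration evenly, on a logarithmic scale, between $1$ and $n$. For such priors, independent multiplicative errors of sorting, as in \textbf{A1}$'$, do not change the conclusion. On long, perfectly sorted lists the agreement is never exact, and the log-uniform prior already attains the best order of accuracy.

These results have several limits. First, the convergence is logarithmic. For lists of 5 to 50 candidates and $\alpha$ log-uniform on $[1/n,A]$, \citet{SB26} report distances of $0.16$ to $0.19$ for $A=1$, and much smaller ones for $A$ between 8 and 32. Theorem~\ref{thm:rate} shows that the distance vanishes for every $A$, but it does not replace such computations at realistic lengths. Second, the constants in Theorem~\ref{thm:lower} come from a compactness argument. We determine neither the optimal constant in the rate nor the shortest list on which exact harmonic weights are impossible. Third, the rates, and the necessity of Definition~\ref{def:alu} for a single sorting rule, are proved only for Dirichlet shares and perfect sorting. Finally, \textbf{A1}$'$ describes errors in ranking the candidates and does not model an effect of ballot position on the votes. Whether actual elections display the required spread of concentrations remains an empirical question.

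\begin{thebibliography}{99}

\bibitem[Bingham et~al.(1987)]{BGT87}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Boucheron et~al.(2013)]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[David and Nagaraja(2003)]{DN03}
H.~A. David and H.~N. Nagaraja. \emph{Order Statistics}, 3rd ed. Wiley, 2003.

\bibitem[Ferguson and Klass(1972)]{FK72}
T.~S. Ferguson and M.~J. Klass. A representation of independent increment processes without Gaussian components. \emph{Annals of Mathematical Statistics}, 43:1634--1643, 1972.

\bibitem[Gan and Ross(2021)]{GR21}
H.~L. Gan and N.~Ross. Stein's method for the Poisson--Dirichlet distribution and the Ewens sampling formula, with applications to Wright--Fisher models. \emph{Annals of Applied Probability}, 31, 2021. arXiv:1910.04976.

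\bibitem[Griffiths(1988)]{Griffiths88}
R.~C. Griffiths. On the distribution of points in a Poisson Dirichlet process. \emph{Journal of Applied Probability}, 25:336--345, 1988.

\bibitem[Hill and Woodroofe(1975)]{HW75}
B.~M. Hill and M.~Woodroofe. Stronger forms of Zipf's law. \emph{Journal of the American Statistical Association}, 70:212--219, 1975.

\bibitem[Kingman(1975)]{Kingman75}
J.~F.~C. Kingman. Random discrete distributions. \emph{Journal of the Royal Statistical Society B}, 37:1--22, 1975.

\bibitem[Mendon\c{c}a and Negret(2026)]{MN26}
J.~R.~G. Mendon\c{c}a and L.~J. Negret. On the Golomb--Dickman constant under Ewens sampling. arXiv:2603.23175, 2026.

\bibitem[Newman(2005)]{Newman05}
M.~E.~J. Newman. Power laws, Pareto distributions and Zipf's law. \emph{Contemporary Physics}, 46:323--351, 2005.

\bibitem[Olver et~al.(2010)]{Olver10}
F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

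\bibitem[Pecina(1986)]{Pecina86}
P.~Pecina. On the function inverse to the exponential integral function. \emph{Bulletin of the Astronomical Institutes of Czechoslovakia}, 37:8--12, 1986.

\bibitem[P\'erez-Casany et~al.(2025)]{PDV25}
M.~P\'erez-Casany, A.~Duarte-L\'opez, and J.~Valero. Exploring the Zipf distribution through the lens of mixtures. arXiv:2511.11530, 2025.

\bibitem[Sato(1999)]{Sato99}
K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem[Shepp and Lloyd(1966)]{SL66}
L.~A. Shepp and S.~P. Lloyd. Ordered cycle lengths in a random permutation. \emph{Transactions of the American Mathematical Society}, 121:340--357, 1966.

\bibitem[Stolicki and Boratyn(2026)]{SB26}
D.~Stolicki and D.~Boratyn. How should candidates be weighted under open-list proportional representation? Harmonic weights and Dirichlet order statistics. arXiv:2611.26337, 2026.

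\bibitem[Temme(1992)]{Temme92}
N.~M. Temme. Asymptotic inversion of incomplete gamma functions. \emph{Mathematics of Computation}, 58:755--764, 1992.

\bibitem[Wiener(1932)]{Wiener32}
N.~Wiener. Tauberian theorems. \emph{Annals of Mathematics}, 33:1--100, 1932.

\end{thebibliography}

\end{document}
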